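# Optimal rate for the drift change point of a reversible ergodic diffusion without moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the time of a small drift change in a diffusion with Lipschitz gradient drift and unit diffusion matrix. The process starts in equilibrium and is observed $n$ times at step $h$, with $T=nh\to\infty$ and $nh^2\to0$. The two drifts are known, or lie in a one-parameter linear family. For a change of size $\vartheta$, Tonaki, Kaino and Uchida obtained the rate $T\vartheta^2$ under moment conditions of all orders. We assume instead that the two invariant densities have a common limit in $L^1$ and that the drifts converge locally uniformly. We prove that the minimax rate is $T\lambda_n$, where $\lambda_n$ is given by a variational formula. For Student invariant laws the rate takes every value $T\vartheta^\kappa$ with $1<\kappa<2$, and the limit law comes from an explicit Lévy process. For changes of at most linear growth, no estimator reaches $T\vartheta$. We also construct a model in which the usual quasi-likelihood estimator is inconsistent, while a simple modification of it is rate optimal.

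*Keywords:* change point estimation, diffusion processes, discrete observations, heavy tails, minimax lower bound.

## 1. Introduction

Let $X$ be a $d$-dimensional process satisfying
$$
dX_t=\begin{cases}b_1(X_t)\,dt+dW_t,& 0\le t<\tau T,\\ b_2(X_t)\,dt+dW_t,& \tau T\le t\le T,\end{cases}
$$
where $W$ is a standard Wiener process and $\tau\in[1/4,3/4]$ is unknown. The data are $X_{t_i}$, $t_i=ih$, $0\le i\le n$, with $h\to0$, $T=nh\to\infty$ and $nh^2\to0$. The drifts depend on $n$ and approach each other.

This is Case A of Situation II in Tonaki, Kaino and Uchida (2021), abbreviated TKU. Suppose that the parameter of the drift jumps by $\vartheta$. Their Theorem 3 shows that a quasi-likelihood estimator of $\tau$ converges at rate $T\vartheta^2$ to the minimizer of a two-sided Wiener process with drift. They assume moments of all orders and give no lower bound. We ask how far this result can be improved once the moments are given up.

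Heavy tails act in two opposite ways. If a weak restoring force $-\vartheta x$ is switched on, it is felt mainly during rare excursions to a distance of order $\vartheta^{-1/2}$. These excursions can carry more information than the rest of the path, so the rate may improve. On the other hand, the return from a remote excursion can look like the post-change dynamics long before the change occurs. This can mislead the quasi-likelihood estimator. We determine the exact gain in rate, and we remove the second effect by admitting only candidate times at which the process is in a fixed ball.

Change points of diffusions have been studied in several settings. Kutoyants (2004) treats continuous observation, and Iacus and Yoshida (2012) treat changes in volatility. Tonaki and Uchida (2021) extend TKU to models in which both coefficients change, and they keep all the moment conditions. Pang, Zhang and Chong (2013) allow infinite variance in an autoregression with a break, within the normal domain of attraction. Non-standard rates for the drift parameter itself are known for null recurrent diffusions; see Höpfner and Zeller (2017). For limits of likelihood ratios in change point problems, see Ibragimov and Has'minskii (1981) and Dachian (2010). To our knowledge, neither the optimal rate nor the limit law was known for ergodic diffusions with infinite Fisher information.

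Several tools are borrowed. The expression of Hellinger integrals through Girsanov's theorem is classical (Jacod and Shiryaev, 2003, Chapter IV). So is the occurrence of infinitely divisible limit experiments for independent observations (Le Cam, 1986). Our variational formula is a capacity, and its use is close in spirit to the potential-theoretic approach to metastability of Bovier et al. (2004). We also use the forward-backward decomposition of Lyons and Zheng (1988).

Section 2 gives the optimal rate and the limit theorem. Section 3 deals with unknown drift parameters. Section 4 contains the two examples, and Section 5 the proofs.

## 2. Main results

The following conditions are in force throughout.

**[H1]** For $k=1,2$, $b_k=\frac12\nabla\log\pi_k$, where $\pi_k=\pi_{k,n}$ is a positive $C^2$ probability density on $\mathbb R^d$. The drifts are distinct and $L$-Lipschitz, with $L$ independent of $n$. The law of $X_0$ is $\pi_1$.

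**[H2]** There is a positive $C^1$ probability density $\pi_0$ such that, for $k=1,2$, $\pi_k\to\pi_0$ in $L^1$ and $b_k\to b_0=\frac12\nabla\log\pi_0$ locally uniformly.

The gradient form is no restriction when $d=1$. No moment of $\pi_0$, $\pi_1$ or $\pi_2$ is assumed finite.

Let $\delta=b_2-b_1$, and let $B$ be the closed unit ball. For $0<\theta<1$, let $\rho_\theta$ be the probability density proportional to $\pi_1^{1-\theta}\pi_2^\theta$. Define
$$
\mathcal E_\theta(\phi)=\frac12\int\bigl(|\nabla\phi|^2+\theta(1-\theta)|\delta|^2\phi^2\bigr)\rho_\theta\,dx,\qquad \phi\in H^1_{\rm loc}\cap L^2(\rho_\theta),
$$
$$
\psi_n(\theta)=\inf\Bigl\{\mathcal E_\theta(\phi):\ \frac1{|B|}\int_B\phi\,dx=1\Bigr\},\qquad \lambda_n=\psi_n(1/2).
$$
The choice $\phi=1$ gives the usual Fisher information. Other choices discard the information in the tails, at the price of the gradient term.

With $\Delta X_j=X_{t_j}-X_{t_{j-1}}$, the contrast function of TKU is
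$$
\Psi_n(i)=\frac1h\sum_{j\le i}|\Delta X_j-hb_1(X_{t_{j-1}})|^2+\frac1h\sum_{j>i}|\Delta X_j-hb_2(X_{t_{j-1}})|^2 .
$$
Their estimator and our modification are, respectively,
$$
\hat\tau_n=\frac1n\operatorname*{argmin}_{0\le i\le n}\Psi_n(i),\qquad
\check\tau_n=\frac1n\operatorname*{argmin}_{i:\,X_{t_i}\in B}\Psi_n(i).
$$
Ties are broken arbitrarily, and $\check\tau_n=1/2$ if no observation is in $B$. In this section $b_1$ and $b_2$ are known.

### 2.1. Optimal rate

**Theorem 1.** Assume [H1] and [H2]. If $T\lambda_n\to\infty$, then for every $u>0$,
$$
\liminf_{n\to\infty}\ \inf_{\tilde\tau}\ \sup_\tau P_\tau\bigl(T\lambda_n|\tilde\tau-\tau|>u\bigr)\ \ge\ \tfrac12\Bigl(1-\sqrt{1-e^{-4u}}\Bigr),
$$
$$
\limsup_{n\to\infty}\ \sup_\tau P_\tau\bigl(T\lambda_n|\check\tau_n-\tau|>u\bigr)\ \le\ 2e^{-u}.
$$
The infimum is over all estimators, including those that use the whole path. If $T\lambda_n\not\to\infty$, no estimator is consistent at both $\tau=1/4$ and $\tau=3/4$.

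**Corollary 1.** Assume [H1] and [H2], and let $\vartheta=\vartheta_n>0$ tend to $0$.

1. If $\delta/\vartheta\to g$ locally uniformly and $\int|g|^2\pi_0=\infty$, then $\lambda_n/\vartheta^2\to\infty$.
2. If $|\delta(x)|\le C\vartheta(1+|x|)$, then $\lambda_n=o(\vartheta)$.
3. If $d=1$, then, for large $n$ and up to absolute constant factors, $\lambda_n$ equals
$$
\sum_{\pm}\ \inf_{x>0}\Bigl\{\Bigl|\int_0^{\pm x}\delta^2\rho_{1/2}\,dy\Bigr|+\Bigl|\int_0^{\pm x}\frac{dy}{\rho_{1/2}}\Bigr|^{-1}\Bigr\}.
$$

Thus infinite Fisher information always improves the rate $T\vartheta^2$. Under linear growth the improvement stops short of $T\vartheta$. Theorem 3 will show that the exponent $1$ in this bound is sharp.

### 2.2. Limit laws

**[H3]** There are $r_n>0$ with $Tr_n\to\infty$ such that $\psi_n(\theta)/r_n\to\psi(\theta)\in(0,\infty)$ for all $\theta\in(0,1)$. Moreover, $\psi(0+)=\psi(1-)=0$.

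**Theorem 2.** Assume [H1]–[H3]. There is a two-sided Lévy process $\mathbb L$, with $\mathbb L(0)=0$ and independent sides, such that
$$
Ee^{\theta\mathbb L(-u)}=e^{-u\psi(\theta)},\qquad Ee^{\theta\mathbb L(u)}=e^{-u\psi(1-\theta)}\qquad(u\ge0,\ 0<\theta<1).
$$
Suppose that neither side is a compound Poisson process with drift. Then $u\mapsto\max\{\mathbb L(u-),\mathbb L(u+)\}$ has an almost surely unique maximizer $\hat u$, and
$$
Tr_n(\check\tau_n-\tau)\xrightarrow{d}\hat u .
$$

**Corollary 2.** Assume [H1] and [H2]. Suppose that $\delta/\vartheta\to g$ locally uniformly, that $T\vartheta^2\to\infty$, and that
$$
\vartheta^{-2}\int|\delta|^2\pi_k\to\mathcal J=\int|g|^2\pi_0\in(0,\infty),\qquad k=1,2.
$$
Then Theorem 2 applies with $r_n=\vartheta^2$ and $\mathbb L(u)=\mathcal J^{1/2}\mathcal W(u)-\mathcal J|u|/2$, where $\mathcal W$ is a two-sided Wiener process. The rate $T\vartheta^2$ is then minimax.

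This is the limit law in Theorem 3 of TKU.

**Remark 1.** We prove optimality of the rate, and not of the limit law. Non-gradient drifts, state-dependent diffusion matrices and changes of fixed size are not covered.

## 3. Estimation of the nuisance parameters

Suppose that $b_k=b+\beta_kg$, where the vector fields $b,g$ are known and the real numbers $\beta_1,\beta_2$ are unknown. Put
$$
\hat\beta_k=\frac{\sum_j g(X_{t_{j-1}})\cdot\bigl(\Delta X_j-hb(X_{t_{j-1}})\bigr)}{h\sum_j|g(X_{t_{j-1}})|^2}.
$$
The sums run over the sampling intervals contained in $[0,T/4]$ when $k=1$, and in $[3T/4,T]$ when $k=2$.

**Proposition 1.** Assume [H1], [H2] and $T\lambda_n\to\infty$. The assertions about $\check\tau_n$ in Theorems 1 and 2 remain true when $b_k$ is replaced by $b+\hat\beta_kg$ in $\Psi_n$.

The resulting estimator uses no knowledge of $\lambda_n$.

## 4. Examples

Both examples are linear families with $\beta\in[0,1]$, $\beta_1=0$ and $\beta_2=\vartheta\downarrow0$. They satisfy the Lipschitz, ellipticity and smoothness conditions [C1], [C3] and [C4] of TKU. They lie outside the scope of that paper because some moments are infinite and $\beta_1$ is an endpoint of the parameter interval.

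### 4.1. Student diffusion with a weak restoring force

For $\nu>0$ let
$$
b_k(x)=-\frac{(d+\nu)\,x}{2(1+|x|^2)}-\beta_kx .
$$
Then $\pi_1=\pi_0\propto(1+|x|^2)^{-(d+\nu)/2}$ and $\pi_2\propto\pi_0e^{-\vartheta|x|^2}$, so [H1] and [H2] hold.

**Theorem 3.** In this model put
$$
r_n=\begin{cases}\vartheta^2,&\nu>2,\\ \vartheta^2\log(1/\vartheta),&\nu=2,\\ \vartheta^{1+\nu/2},&0<\nu<2.\end{cases}
$$
Then $\lambda_n\asymp r_n$. If $Tr_n\to\infty$, the minimax rate is $Tr_n$ and the conclusion of Theorem 2 holds with the following exponent.

For $\nu\ge2$, $\psi(\theta)=\frac12\mathcal J\theta(1-\theta)$, where $\mathcal J=d/(\nu-2)$ if $\nu>2$ and $\mathcal J=d/2$ if $\nu=2$. For $0<\nu<2$,
$$
\psi(\theta)=\kappa_{d,\nu}\,\frac{\Gamma(-\frac\nu2)}{\Gamma(1+\frac\nu2)}\ \theta^{(2+\nu)/4}\ \frac{\Gamma\bigl(1+\frac\nu4(\sqrt\theta+1)\bigr)}{\Gamma\bigl(\frac\nu4(\sqrt\theta-1)\bigr)},\qquad
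\kappa_{d,\nu}=\frac{2\Gamma(\frac{d+\nu}2)}{\Gamma(\frac d2)\Gamma(\frac\nu2)},
\tag{4.1}
$$
and $\mathbb L$ has no Gaussian component.

In particular, for $\nu<2$ the change can be located consistently for some sequences with $T\vartheta^2\to0$.

### 4.2. A model in which the unrestricted estimator fails

**Theorem 4.** Let $d=1$, $\tau=1/2$ and $h=n^{-2/3}$. There are smooth functions $b,g$, with bounded derivatives of every order $\ge1$, such that the drifts $b+\beta g$, $0\le\beta\le1$, are ergodic. For each $p<2$ their invariant laws have uniformly bounded $p$th moments. Along a subsequence of sample sizes there are $\vartheta\to0$ with $T\vartheta^2\to\infty$ for which the following hold.

1. Conditions [H1]–[H3] hold with $\psi(\theta)=\frac12\theta(1-\theta)$. Hence $\check\tau_n$ is consistent and rate optimal, and it has the Wiener-type limit law.
2. For some $\epsilon>0$, $\ \liminf P(\hat\tau_n<\tau-\epsilon)\ge1/2$.

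Both statements hold whether the parameters are known or are estimated as in Section 3.

So the argmin over all times can be inconsistent even when the local limit is the one found by TKU.

## 5. Proofs

Constants $C,c>0$ may change from line to line. By [H2], Hölder's inequality and Fatou's lemma, $\int\pi_1^{1-\theta}\pi_2^\theta\to1$. The densities $\pi_1,\pi_2,\rho_\theta$ therefore converge to $\pi_0$ both locally uniformly and in $L^1$. In particular, $D=\log(\pi_2/\pi_1)$ tends to $0$ locally uniformly.

Let $P^k_x$, $k=0,1,2$, be the law of the diffusion with drift $b_k$ started at $x$. Let $\bar P^\theta_x$ be the law with drift $(1-\theta)b_1+\theta b_2$. Put $\bar b=(b_1+b_2)/2$ and
$$
Z_t=\exp\int_0^t\delta(X_s)\cdot\bigl(dX_s-\bar b(X_s)\,ds\bigr),\qquad A_t=\int_0^t|\delta(X_s)|^2ds .
$$
By Girsanov's theorem, $Z_t=dP^2_x/dP^1_x$ on $[0,t]$, and
$$
E^1_xZ_t^\theta=E^2_xZ_t^{-(1-\theta)}=\bar E^\theta_x\exp\bigl(-\tfrac12\theta(1-\theta)A_t\bigr)=:q^\theta_t(x)\in[0,1].
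\tag{5.1}
$$
By the Feynman–Kac formula, $q_t^\theta=e^{-tH}1$, where $H$ is the self-adjoint operator on $L^2(\rho_\theta)$ associated with the form $\mathcal E_\theta$.

We use two elementary facts.

**(F1)** If $\mathcal E_\theta(\phi_n)\to0$ and $c_n$ is the mean of $\phi_n$ over $B$, then $\phi_n-c_n\to0$ in $H^1_{\rm loc}$. This is the Poincaré inequality on balls.

**(F2)** On a fixed time interval, $\|P_x^k-P_x^0\|_{TV}\to0$ for $k=1,2$, and $A$ tends to $0$ in probability. Both limits are uniform for $x$ in compact sets. To see this, stop the process on leaving a large ball and apply Girsanov's theorem.

For fixed $n$, the Poincaré inequality and $\delta\not\equiv0$ give $\psi_n(\theta)>0$. A compactly supported cutoff with gradient at most $1/R$ gives $\limsup_n\psi_n(\theta)\le1/(2R^2)$. Hence $\psi_n(\theta)\to0$.

**Lemma 1.** For each $\theta\in(0,1)$,
$$
\sup_{t\ge0}\int\bigl|q_t^\theta-e^{-t\psi_n(\theta)}\bigr|\,\pi_0\,dx\to0 .
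$$

*Proof.* Write $\psi_n$ and $\mathcal E$ for $\psi_n(\theta)$ and $\mathcal E_\theta$. Norms and inner products are those of $L^2(\rho_\theta)$. Fix $a>0$. The function $v=a\psi_n(a\psi_n+H)^{-1}1$ takes values in $[0,1]$ and minimizes
$$
J(\phi)=\psi_n^{-1}\mathcal E(\phi)+a\|\phi-1\|^2 .
$$
The minimum is $J(v)=a(1-\langle1,v\rangle)$.

We have $\mathcal E(v)\le a\psi_n\to0$. Let $c_n$ be the mean of $v$ over $B$. By (F1), boundedness of $v$ and tightness of $\rho_\theta$, we get $\|v-c_n\|\to0$. By the definition of $\psi_n$, $\mathcal E(v)\ge c_n^2\psi_n$. Hence
$$
J(v)\ge c_n^2+a(1-c_n)^2-o(1)\ge\frac a{1+a}-o(1).
$$

For the opposite bound, take $\phi_n$ with mean $1$ over $B$ and $\mathcal E(\phi_n)\le(1+o(1))\psi_n$. Truncate it to $[0,1]$. This does not increase $\mathcal E$, and by (F1) the truncation $\tilde\phi_n$ satisfies $\|\tilde\phi_n-1\|\to0$. Thus
$$
J(v)\le J\Bigl(\frac a{1+a}\tilde\phi_n\Bigr)\le\frac a{1+a}+o(1).
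$$

Let $\mu_n$ be the spectral measure of $H/\psi_n$ at the unit vector $1$. We have shown that
$$
\int\frac a{a+z}\,\mu_n(dz)=\langle1,v\rangle\to\frac a{a+1}\qquad\text{for every }a>0 .
$$
By uniqueness of the Stieltjes transform, $\mu_n$ converges weakly to the point mass at $1$. Since $|e^{-sz}-e^{-s}|\le1\wedge|\log z|$ for all $s\ge0$,
$$
\sup_t\|q_t^\theta-e^{-t\psi_n}\|^2\le\int(1\wedge|\log z|)^2\mu_n(dz)\to0 .
$$
The functions involved are bounded and $\rho_\theta\to\pi_0$ in $L^1$, so the lemma follows. ∎

**Lemma 2.** For $k=1,2$ and every $\eta>0$,

(a) $\displaystyle\lim_{u\to\infty}\limsup_nP^k_{\pi_0}(A_{u/\lambda_n}\le\eta)=0$;

(b) $\displaystyle\lim_{u\to0}\limsup_n\sup_{x\in B}P^k_x(A_{u/\lambda_n}>\eta)=0$.

*Proof.* Let $\bar P=\bar P^{1/2}_{\pi_0}$. By Lemma 1, $\bar E\exp(-A_{u/\lambda_n}/8)\to e^{-u}$. So (a) holds under $\bar P$, and so does (b) with initial law $\pi_0$.

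The square of the density of $P^k_{\pi_0}$ with respect to $\bar P$ on $[0,t]$ is an exponential martingale times $e^{A_t/4}$. The same is true with the two measures exchanged. By Cauchy–Schwarz,
$$
P^k_{\pi_0}(A_t\le\eta)^2\le e^{\eta/4}\bar P(A_t\le\eta),\qquad
\bar P(A_t\le\eta)^2\le e^{\eta/4}P^k_{\pi_0}(A_t\le\eta).
$$
The first inequality proves (a). The second, applied with arbitrarily small $\eta$, proves (b) under $P^k_{\pi_0}$.

The limiting diffusion is elliptic and ergodic. Therefore $P^0_x(X_{t_0}\in\cdot)\to\pi_0$ in total variation as $t_0\to\infty$, uniformly for $x\in B$. Now (b) follows from (F2) and the Markov property at a large fixed time $t_0$. ∎

We next describe the contrast near the true change. Let $\tau=\tau_n$ be any sequence in $[1/4,3/4]$ and put $t_*=\tau T$. For $-t_*\le t\le T-t_*$, define the oriented integrals
$$
\Lambda(t)=-\int_{t_*}^{t_*+t}\delta(X_s)\cdot\bigl(dX_s-\bar b(X_s)\,ds\bigr),\qquad
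A(t)=\Bigl|\int_{t_*}^{t_*+t}|\delta(X_s)|^2ds\Bigr|.
$$
Let $\underline X_s=X_{h[s/h]}$. Define $\Lambda_n$ like $\Lambda$, but with $\delta(\underline X_s)$ and $\bar b(\underline X_s)$ in place of $\delta(X_s)$ and $\bar b(X_s)$. Then $\Psi_n(i)+2\Lambda_n(t_i-t_*)$ does not depend on $i$. Hence $\check t=T(\check\tau_n-\tau)$ maximizes $\Lambda_n$ over
$$
\mathcal T_n=\{t_i-t_*:\ X_{t_i}\in B\}.
$$

By reversibility, $\tilde X_t=X_{t_*-t}$ is a stationary diffusion with drift $b_1$. Given $X_{t_*}$, it is independent of the path after $t_*$. The law of the path after $t_*$ is within $o(1)$, in total variation, of the stationary law with drift $b_2$.

For $t\ge0$ put $\Lambda^\circ(t)=\Lambda(t)$ and $\Lambda^\circ(-t)=\log Z_t(\tilde X)$. Since $\delta=\frac12\nabla D$, Itô's formula gives
$$
\log Z_t=\tfrac12\bigl(D(X_t)-D(X_0)\bigr)-\int_0^t\bigl(\tfrac12\operatorname{div}\delta+\delta\cdot\bar b\bigr)(X_s)\,ds .
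$$
The last integral is unchanged by time reversal. Consequently
$$
\Lambda(-t)=\Lambda^\circ(-t)+D(\tilde X_0)-D(\tilde X_t),\qquad t\ge0 .
\tag{5.2}
$$
The term $D(\tilde X_t)$ is the reason for restricting the estimator to times at which $X\in B$.

On each side of $0$, $\Lambda^\circ=M-A/2$, where $M$ is a continuous local martingale with bracket $A$. The maximal inequality for $\exp(M/2-A/8)$ gives
$$
\xi:=\sup_t\bigl(\Lambda^\circ(t)+A(t)/4\bigr)=O_p(1).
\tag{5.3}
$$

**Lemma 3.** (a) In probability,
$$
\epsilon_n^2:=\int_0^T|X_s-\underline X_s|^2ds\to0,\qquad
\sup_t\frac{|\Lambda_n(t)-\Lambda(t)|}{1+A(t)}\to0,\qquad
\sup_{t\in\mathcal T_n}\frac{|\Lambda_n(t)-\Lambda^\circ(t)|}{1+A(t)}\to0 .
$$

(b) Let $J_n\subset[-t_*,T-t_*]$ be deterministic intervals of fixed length $t_0$, each on one side of $0$. The oscillations of $\Lambda^\circ$ and $A$ on $J_n$ tend to $0$ in probability. Also, $\limsup_nP(J_n\cap\mathcal T_n=\emptyset)\to0$ as $t_0\to\infty$.

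*Proof.* (a) Write the equation of a stationary reversible diffusion forwards and backwards on $[0,t]$, and subtract. This gives $2(X_t-X_0)=W_t-\tilde W_t$ for two Wiener processes $W,\tilde W$. Hence $E|X_t-X_0|^2\le d\,t$.

Under either stationary law, the expectation of $\epsilon_n^2$ is therefore at most $dTh=dnh^2\to0$. The sampling interval that contains $t_*$ contributes $O_p(h)$. By the total variation comparison above, $\epsilon_n\to0$ in probability.

We have $dX-\bar b(X)\,ds=dW\pm\frac12\delta(X)\,ds$. So, up to sign, $\Lambda_n-\Lambda$ is the integral of
$$
\bigl(\delta(\underline X)-\delta(X)\bigr)\cdot\bigl(dW\pm\tfrac12\delta(X)\,ds\bigr)+\delta(\underline X)\cdot\bigl(\bar b(X)-\bar b(\underline X)\bigr)\,ds .
$$
The stochastic integral has bracket at most $4L^2\epsilon_n^2$ over $[0,T]$, so it is uniformly $o_p(1)$. By Cauchy–Schwarz, the other terms are at most $C\epsilon_n(A(t)^{1/2}+\epsilon_n)$. This proves the second limit. The third follows from (5.2), because $D\to0$ locally uniformly and $\tilde X_0$ is tight.

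(b) By (F2), the law of the path on $J_n$ is within $o(1)$ of $P^0_{\pi_0}$, and the increment of $A$ over $J_n$ tends to $0$. The oscillation of $M$ then tends to $0$ as well. Under $P^0_{\pi_0}$, the path almost surely enters the interior of $B$ and stays there for a positive time. Since $h\to0$, the last claim follows. ∎

**Proof of Theorem 1.** *Lower bound.* Let $v>2u$, $\tau_0=1/4$ and $\tau_1=\tau_0+v/(T\lambda_n)$. By (5.1) and Lemma 1, the Hellinger affinity of the two path laws is
$$
\int q^{1/2}_{v/\lambda_n}\,\pi_1\,dx\to e^{-v}.
$$
Their total variation distance is therefore at most $\sqrt{1-e^{-2v}}+o(1)$. The events $\{T\lambda_n|\tilde\tau-\tau_i|\le u\}$, $i=0,1$, are disjoint. So one of the two error probabilities is at least $\frac12(1-\sqrt{1-e^{-2v}})-o(1)$. Now let $v\downarrow2u$.

If $T\lambda_n$ is bounded along a subsequence, the affinity for $\tau=1/4$ and $\tau=3/4$ stays bounded below along it. This excludes consistency at both points.

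*Upper bound.* By Lemma 3, the maxima of $\Lambda_n$ and of $\Lambda^\circ$ over $\mathcal T_n$ are at least $-o_p(1)$. By Lemma 3(a) and (5.3), with probability tending to one both functions are at most $\xi+1-A/8$ on $\mathcal T_n$. Hence $A=O_p(1)$ at the maximizer of either function. Applying Lemma 3(a) at these two points gives
$$
\Lambda^\circ(\check t)\ge\max_{\mathcal T_n}\Lambda^\circ-o_p(1)\ge-o_p(1).
\tag{5.4}
$$

On each side of $0$, $e^{\Lambda^\circ/2}$ is a positive supermartingale. By (5.1) and Lemma 1, its expectation at distance $u/\lambda_n$ from $0$ tends to $e^{-u}$. For $\eta>0$, the maximal inequality gives
$$
\limsup_nP(|\check t|>u/\lambda_n)\le\limsup_nP\Bigl(\sup_{|t|>u/\lambda_n}\Lambda^\circ(t)\ge-\eta\Bigr)\le2e^{\eta/2}e^{-u}.
$$
Let $\eta\downarrow0$. The sequence $\tau_n$ was arbitrary, so the bound is uniform in $\tau$. ∎

**Proof of Corollary 1.** (1) By (F1), near-minimizers in the definition of $\psi_n(\theta)$ tend to $1$ in $L^2_{\rm loc}$. Restricting the integral to larger and larger balls yields
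$$
\liminf_n\psi_n(\theta)/\vartheta^2\ge\tfrac12\theta(1-\theta)\int|g|^2\pi_0 .
\tag{5.5}
$$

(2) Let $R=\vartheta^{-1/2}$. Take $\phi=1$ for $|x|\le R$, $\phi=0$ for $|x|\ge2R$, and $\phi$ linear in $|x|$ in between. Then
$$
\lambda_n\le C\vartheta\int\min\{1,\vartheta(1+|x|)^2\}\,\rho_{1/2}\,dx=o(\vartheta).
$$

(3) By (F1), replacing the constraint by $\phi(0)=1$ changes $\lambda_n$ by a factor $1+o(1)$. The two half-lines then decouple. On the positive one, put $G(x)=\int_0^x\delta^2\rho_{1/2}$ and $S(x)=\int_0^x1/\rho_{1/2}$. Note that $S(\infty)=\infty$.

The function $\phi=(1-S/S(x))^+$ satisfies $\int_0^\infty(\phi'^2+\delta^2\phi^2)\rho_{1/2}\le G(x)+1/S(x)$. Conversely, for any $\phi$ with $\phi(0)=1$, let $x\le\infty$ be the first point where $\phi=1/2$. By Cauchy–Schwarz, the same integral is at least $\frac14(G(x)+1/S(x))$. The negative half-line is treated in the same way. ∎

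**Proof of Theorem 2.** [i] *Finite-dimensional laws.* Consider increments $Y_1,\dots,Y_p$ of $u\mapsto\Lambda^\circ(u/r_n)$, taken away from $0$, over non-overlapping intervals that each lie on one side of $0$. Let $\theta_1,\dots,\theta_p\in(0,1)$.

Take an outermost increment $Y_j$, over an interval of length $u$. Condition on the path closer to $t_*$ and on the whole other side. By (5.1), the conditional expectation of $e^{\theta_jY_j}$ is $q^{\theta_j}_{u/r_n}$ on the left side and $q^{1-\theta_j}_{u/r_n}$ on the right side, evaluated at the current position. The law of that position tends to $\pi_0$ in total variation. By Lemma 1, the conditional expectation converges in probability to $e^{-u\psi(\theta_j)}$ or $e^{-u\psi(1-\theta_j)}$, respectively.

Products of the factors $e^{\theta_jY_j}$ are bounded in $L^{1/\max_j\theta_j}$, and so they are uniformly integrable. By induction, $E\prod_je^{\theta_jY_j}$ converges to the product of these constants.

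The variables $e^{Y_j}$ have mean at most $1$, so they are tight. Their limits have no mass at $0$, because $\psi(0+)=\psi(1-)=0$. A Laplace transform on an open box determines a law. Hence the increments converge to independent variables with the stated transforms. On each side the limit laws form a continuous convolution semigroup, which defines $\mathbb L$. Since $\psi(1/2)>0$, $\mathbb L$ tends to $-\infty$ in both directions.

[ii] *Suprema.* Let $I$ be a nondegenerate compact interval on one side of $0$. Let $G\subset I$ be a finite grid of mesh $\epsilon$ that contains the endpoints. Put
$$
S_n(I)=\max\{\Lambda^\circ(t):t\in\mathcal T_n,\ r_nt\in I\},\qquad
M_n(G)=\max_{u\in G}\Lambda^\circ(u/r_n).
$$
By Lemma 3(b), $S_n(I)\ge M_n(G)-o_p(1)$. Together with (5.3), this shows that $S_n(I)$ is tight.

Fix $y\in\mathbb R$ and $\eta>0$. Moving away from $0$, stop at the first $t\in\mathcal T_n$ with $r_nt\in I$ and $\Lambda^\circ(t)>y$. At this stopping time the process is in $B$, and the next point of $G/r_n$ is within $\epsilon/r_n$. Since $r_n\asymp\lambda_n$, the strong Markov property and Lemma 2(b) give
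$$
\lim_{\epsilon\to0}\limsup_nP\bigl(S_n(I)>y,\ M_n(G)\le y-\eta\bigr)=0 .
$$
Using finitely many levels $y$, we find that $S_n(I)-M_n(G)\to0$ in probability as $n\to\infty$ and then $\epsilon\to0$. By [i], the variables $S_n(I)$ converge to $\sup_I\mathbb L$, jointly for finitely many intervals $I$.

[iii] *Maximizers.* A Lévy process that is not compound Poisson with drift has atomless increments (Sato, 1999, Theorem 27.4). The difference of the suprema of $\mathbb L$ over two disjoint compact intervals contains, as an independent summand, an increment over part of the gap between them. So these suprema differ almost surely. Applying this to intervals with rational endpoints shows that $\hat u$ is unique.

Let $v$ be a continuity point of the law of $\hat u$. On the event $\{|\hat u|<U\}$, the suprema of $\mathbb L$ over $[-U,v]$ and $[v,U]$ differ almost surely. By Theorem 1, $r_n\check t$ is tight. By (5.4) and [ii], letting $n\to\infty$ and then $U\to\infty$, we obtain $P(r_n\check t\le v)\to P(\hat u\le v)$. ∎

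**Proof of Corollary 2.** Take $\phi=1$ and apply Hölder's inequality to $\int|\delta|^2\pi_1^{1-\theta}\pi_2^\theta$. This gives $\limsup\psi_n(\theta)/\vartheta^2\le\frac12\theta(1-\theta)\mathcal J$. The opposite bound is (5.5). Now apply Theorems 1 and 2. ∎

**Proof of Proposition 1.** Let $\vartheta=\beta_2-\beta_1$, so that $\delta=\vartheta g$. With integrals over the segment used for $\hat\beta_k$, put $\underline A=\int|\delta(\underline X)|^2ds$. Then
$$
\frac{\hat\beta_k-\beta_k}{\vartheta}=\frac1{\underline A}\Bigl(\int\delta(\underline X)\cdot dW+\int\delta(\underline X)\cdot\bigl(b_k(X)-b_k(\underline X)\bigr)ds\Bigr).
$$
By Lemmas 2(a) and 3(a), $\underline A\to\infty$ in probability. The first integral is a Wiener process evaluated at time $\underline A$. The second is at most $L\epsilon_n\underline A^{1/2}$. Hence $\hat\beta_k-\beta_k=o_p(|\vartheta|)$.

The plug-in version of $\Lambda_n(t)$ equals $(\hat\beta_2-\hat\beta_1)/\vartheta$ times
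$$
\hat\Lambda_n(t)=\Lambda_n(t)+\frac{\hat\beta_1+\hat\beta_2-\beta_1-\beta_2}{2\vartheta}\int_{t_*}^{t_*+t}|\delta(\underline X_s)|^2ds .
$$
The factor $(\hat\beta_2-\hat\beta_1)/\vartheta$ tends to $1$, so with probability tending to one it does not affect the maximizer. The last integral is at most $2A(t)+C\epsilon_n^2$ in absolute value. Therefore $\hat\Lambda_n$ satisfies Lemma 3(a), which is the only property of $\Lambda_n$ used above. ∎

**Proof of Theorem 3.** For $\nu>2$ we have $\int|x|^2\pi_k\to d/(\nu-2)$, and the argument for Corollary 2 applies.

Let $\nu\le2$. Averaging $\phi$ over spheres preserves the constraint and does not increase $\mathcal E_\theta$. So we may take $\phi(x)=f(\sqrt\vartheta|x|)$. Then
$$
\mathcal E_\theta(\phi)=(1+o(1))\,\frac{\kappa_{d,\nu}}2\,\vartheta^{1+\nu/2}\int_0^\infty\bigl(f'^2+\theta(1-\theta)r^2f^2\bigr)w_n\,dr,
$$
where
$$
w_n(r)=r^{d-1}(\vartheta+r^2)^{-(d+\nu)/2}e^{-\theta r^2}\ \uparrow\ w(r)=r^{-1-\nu}e^{-\theta r^2}.
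$$
Moreover, $w_n\ge cw$ for $r\ge\sqrt\vartheta$. Let $f_n$ be near-minimizers and $e_n$ the values of the last integral. By (F1), $f_n(\sqrt\vartheta)\to1$. By Cauchy–Schwarz,
$$
|f_n(r)-f_n(\sqrt\vartheta)|\le Ce_n^{1/2}r^{1+\nu/2},\qquad\sqrt\vartheta\le r\le1 .
\tag{5.6}
$$

[i] *The case $\nu=2$.* Here $\kappa_{d,2}=d$. The choice $f=1$ gives $e_n\le(\frac12+o(1))\theta(1-\theta)\log(1/\vartheta)$. By (5.6), $f_n\to1$ uniformly on $[\sqrt\vartheta,1/\log(1/\vartheta)]$. Integrating over this interval gives the matching lower bound.

[ii] *The case $\nu<2$.* The choice $f=1$ shows that $e_n$ is bounded. We claim that $e_n$ converges to
$$
e=\inf\Bigl\{\int_0^\infty\bigl(f'^2+\theta(1-\theta)r^2f^2\bigr)w\,dr:\ f(0+)=1\Bigr\}.
$$
By (5.6), every weak limit point of $f_n$ in $H^1_{\rm loc}(0,\infty)$ satisfies $f(0+)=1$. Lower semicontinuity then gives $\liminf e_n\ge e$. For the reverse inequality, use $w_n\le w$ and the bounded minimizer found below as a test function.

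The Euler equation $(wf')'=\theta(1-\theta)r^2wf$ becomes, with $z=r^2$,
$$
zf_{zz}-\bigl(\tfrac\nu2+\theta z\bigr)f_z=\tfrac14\theta(1-\theta)zf .
$$
Put $a=\frac\nu4(\sqrt\theta-1)$. The substitution $f=e^{(\theta-\sqrt\theta)z/2}F(\sqrt\theta z)$ gives Kummer's equation
$$
\zeta F''+\bigl(-\tfrac\nu2-\zeta\bigr)F'-aF=0 .
$$
Take $F(\zeta)=U(a,-\frac\nu2,\zeta)/U(a,-\frac\nu2,0)$, where $U$ is Tricomi's function. It grows polynomially, so $f$ is bounded and has finite energy. In terms of Kummer's function ${}_1F_1$, the connection formula (Olver et al., 2010, §13.2) reads
$$
U(a,c,\zeta)=\frac{\Gamma(1-c)}{\Gamma(a-c+1)}\,{}_1F_1(a;c;\zeta)+\frac{\Gamma(c-1)}{\Gamma(a)}\,\zeta^{1-c}\,{}_1F_1(a-c+1;2-c;\zeta).
$$
The terms of order $r^2$ in $f$ cancel, and we obtain $f(r)=1+Kr^{2+\nu}+O(r^4)$ with
$$
K=\theta^{(2+\nu)/4}\,\frac{\Gamma(-1-\frac\nu2)\,\Gamma(a+1+\frac\nu2)}{\Gamma(1+\frac\nu2)\,\Gamma(a)} .
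$$
Integration by parts shows that $f$ is orthogonal, in the energy inner product, to every function of finite energy that vanishes at $0$. So $f$ is the minimizer, and
$$
e=-\lim_{r\downarrow0}w(r)f'(r)f(r)=-(2+\nu)K .
$$
Since $(1+\frac\nu2)\Gamma(-1-\frac\nu2)=-\Gamma(-\frac\nu2)$, the limit $\psi(\theta)=\kappa_{d,\nu}e/2$ is (4.1). It vanishes at $\theta=0$ and $\theta=1$.

Formula (4.1) extends analytically to $0<\operatorname{Re}\theta<1$. By Stirling's formula, $|\psi(\frac12+iy)|\asymp|y|^{1+\nu/2}$ as $|y|\to\infty$. A compound Poisson process with drift would give $O(|y|)$, and a Gaussian component would give order $y^2$. Both are excluded, and Theorem 2 applies. ∎

**Proof of Theorem 4.** [i] *Construction.* We place a sequence of remote potential wells on the positive half-line. They are attached to intervals $I_j=[x_j,x_j+R_j]$, $j\ge1$.

Let $b$ be smooth, with $|b|\le1$ and bounded derivatives. Let $b=1$ on $(-\infty,-1]$, $b=v_j$ on $I_j$, and $b=-1$ at the points of $[1,\infty)$ whose distance from all $I_j$ is at least $1$. Fix a smooth function $\chi\ge0$, $\chi\not\equiv0$, supported in $[1/3,2/3]$. Put
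$$
g(x)=-\sum_jR_j\,\chi\bigl((x-x_j)/R_j\bigr),\qquad m(x)=\exp\Bigl(2\int_0^xb\Bigr).
$$

The parameters are chosen inductively. Given the first $j-1$ wells, set
$$
F_j=\sum_{i<j}\int_{I_i}g^2m,\qquad s_j=j^2(1+F_j).
$$
Choose $R_j$ large, and set
$$
v_j=s_j^2/R_j,\qquad\vartheta_j=s_j/R_j^2,\qquad N_j=j/\vartheta_j^2 .
$$
Choose $x_j$ so that $m(x_j)=1/(jR_j^3)$. This is possible with $x_j=O(\log R_j)$, because $m$ decays exponentially after the previous well. We take $R_j$ so large that each of the finitely many quantities below that tend to $0$ as $R_j\to\infty$, with the earlier choices fixed, is at most $2^{-j}$.

For $p\le2$, the $j$th well contributes at most $CR_j^{p-2}e^{2s_j^2}$ to $\int(1+|x|)^pm$. Applying the convention with $p=2-1/j$ shows that this integral is finite for all $p<2$. The invariant density of $b+\beta g$ is proportional to $m\exp(2\beta\int_0^xg)$. This is at most $m$, and it equals $m$ on the negative half-line. The moment bounds, [H1] and [H2] follow. Also $F_{j+1}-F_j\ge j^{-1}\int\chi^2$, so $F_j\to\infty$.

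Put $y_j=x_j+1/v_j$. For $j\ge2$, $g$ vanishes on $[x_j,y_j]$. Since $v_jm(x_j)=1/N_j$,
$$
cN_j\le\int_{x_j}^{y_j}\frac{dz}{m(z)}\le\int_0^{x_j+R_j}\frac{dz}{m(z)}\le CN_j .
\tag{5.7}
$$
Take $\vartheta=\vartheta_j$ and $n=\lceil(C_0N_j)^3\rceil$, with $C_0$ to be fixed below. Then $T\sim C_0N_j$ and $T\vartheta^2\sim C_0j\to\infty$. By the choice of $R_j$, $\vartheta_j\int_0^{y_j}|g|\to0$. Hence $D\to0$ uniformly on $(-\infty,y_j]$.

[ii] *The local limit.* Put $r_n=\vartheta_j^2F_j/\int m$. Let $\phi$ equal $1$ up to $x_j$, fall linearly to $0$ on $[x_j,y_j]$, and vanish afterwards. This gives
$$
\psi_n(\theta)\le\bigl(\tfrac12\theta(1-\theta)+o(1)\bigr)r_n+C\vartheta_j^2/j .
$$
By Cauchy–Schwarz, a near-minimizer $\phi$ satisfies
$$
\sup_{[0,\,x_{j-1}+R_{j-1}]}|\phi-1|^2\le C\vartheta_j^2F_j\int_{-1}^{x_{j-1}+R_{j-1}}\frac{dz}{m(z)}\to0 .
$$
Integrating over the first $j-1$ wells gives the matching lower bound. Thus $\psi_n(\theta)/r_n\to\frac12\theta(1-\theta)$, and $Tr_n\asymp jF_j\to\infty$. Assertion 1 follows from Theorems 1 and 2.

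[iii] *A false maximum in the past.* Let $\sigma$ be the time at which the reversed path $\tilde X$ hits $x_j+R_j$. Its starting point has the fixed law $\pi_0$. For $x<x_j+R_j$ and $f\ge0$, the Green formula for a scalar diffusion reads
$$
E^1_x\int_0^\sigma f(X_t)\,dt=2\int_x^{x_j+R_j}\frac1{m(z)}\int_{-\infty}^zf(y)m(y)\,dy\,dz .
$$
By (5.7), for each fixed $x$ and all large $j$,
$$
E^1_x\sigma\le CN_j,\qquad
E^1_xA_\sigma\le C\vartheta_j^2F_jN_j+C\vartheta_j^2R_j^3/v_j=C(jF_j+1)=o(s_j),
$$
with $C$ independent of $x$. Fix $C_0$ so large that $\limsup P(\sigma>T/4)\le1/4$.

On $\{\sigma\le T/4\}$, both $A(-\sigma)$ and $\Lambda^\circ(-\sigma)$ are $o_p(s_j)$. On the other hand,
$$
D(\tilde X_0)-D(\tilde X_\sigma)=2\vartheta_jR_j^2\int\chi+o_p(1)=2s_j\int\chi+o_p(1).
$$
Since $g=0$ near $x_j+R_j$, with probability tending to one $\Lambda$ and $A$ stay constant from $-\sigma$ to the preceding observation time. By (5.2) and Lemma 3(a), the value of $\Lambda_n$ at that observation time is $(2\int\chi+o_p(1))s_j$. It tends to infinity.

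[iv] *No competitor near the change.* The function $f(x)=2\int_0^xm(z)^{-1}\int_0^zm(y)\,dy\,dz$ is nonnegative and satisfies $\frac12f''+bf'=1$. By (5.7), $f(y_j)\ge cN_j$. Optional stopping gives
$$
P^1_x(\text{hit }y_j\text{ before time }\epsilon T)\le\frac{f(x)+\epsilon T}{cN_j}.
$$
Choose $\epsilon$ so small that the limit of the right-hand side is at most $1/4$.

Suppose that $\tilde X$ does not hit $y_j$ before time $\epsilon T$. Then (5.2) gives $\Lambda=\Lambda^\circ+o(1)$ uniformly for $t\ge-\epsilon T$. By (5.3) and Lemma 3(a), the maximum of $\Lambda_n$ over this range is $O_p(1)$.

With probability at least $1/2-o(1)$, this event and $\{\sigma\le T/4\}$ both occur. By [iii], the maximum of $\Lambda_n$ over all observation times is then attained before $-\epsilon T$. This proves assertion 2. The argument uses $\Lambda_n$ only through Lemma 3(a), so by the proof of Proposition 1 it also covers estimated parameters. ∎
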